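\documentclass[draftcls, onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\T}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\nr}{n_{\mathrm{r}}}
\newcommand{\nt}{n_{\mathrm{t}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Chol}{\mathrm{Chol}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\thv}{\bm{\theta}}
\newcommand{\dev}{\bm{\delta}}
\newcommand{\av}{\bm{a}}
\newcommand{\ev}{\bm{e}}
\newcommand{\gv}{\bm{g}}
\newcommand{\hv}{\bm{h}}
\newcommand{\mv}{\bm{m}}
\newcommand{\qv}{\bm{q}}
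\newcommand{\sv}{\bm{s}}
\newcommand{\tv}{\bm{t}}
\newcommand{\uv}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
\newcommand{\Dm}{\bm{D}}
\newcommand{\Em}{\bm{E}}
\newcommand{\Hm}{\bm{H}}
\newcommand{\Jm}{\bm{J}}
\newcommand{\Wm}{\bm{W}}
\newcommand{\Xm}{\bm{X}}
\newcommand{\Ym}{\bm{Y}}
\newcommand{\Zm}{\bm{Z}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\rem}{O_*(n^{-1/2})}

\title{A Short Proof of the Asymptotic Capacity\\ of 1-Bit MIMO Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the real multi-antenna channel with i.i.d.\ Gaussian block fading,
1-bit outputs, and a peak power constraint, when the number of receive antennas
grows and all other parameters are fixed. Yang and Combes found its capacity up
to a vanishing term in the coherent case, and in the non-coherent case for block
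lengths between two and the number of transmit antennas. Their proofs rest on
the theorem of Clarke and Barron on Jeffreys' prior. We prove both capacity
formulas, together with the asymptotically optimal inputs, without that theorem.
The lower bound applies one Newton step to a sample-mean estimate of the input.
The upper bound applies Jensen's inequality to a Gaussian perturbation of the
input. One Taylor expansion evaluates both bounds, and the exact constant comes
from the covariance of the score. Neither Laplace's method nor a central limit
theorem is needed.
\end{abstract}

\section{Introduction}

A receiver with many antennas can recover a transmitted vector accurately even
if each antenna reports only a sign. Under independent fading, the $\nr$
antennas supply i.i.d.\ samples from a distribution indexed by the input, so
the capacity measures how well a parameter can be estimated from $\nr$ samples.
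Yang and Combes~\cite{YC24} used this observation to determine the capacity of
the 1-bit multiple-input multiple-output~(MIMO) fading channel up to a term that
vanishes as $\nr\to\infty$. Their Theorem~1 treats the coherent channel. Their
Theorem~2 treats the non-coherent channel with $\nt$ transmit antennas and block
length $2\le T\le\nt$.

Both theorems are obtained in~\cite{YC24} by checking the hypotheses of a result
of Clarke and Barron~\cite{CB94}, which carries the analytic difficulty. That
result builds on~\cite{CB90} and approximates a mixture of likelihoods by
Laplace's method, in expectation and uniformly in the parameter. The later
treatment of general large arrays in~\cite{YC25} also starts from~\cite{CB94},
and Laplace's method remains the main tool in recent work on the related minimax
regret problem~\cite{TB24}. In this work, we give a direct proof of the
following form of the Clarke--Barron formula. Its hypotheses are more
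restrictive than theirs, but both 1-bit channels satisfy them.

\begin{proposition}\label{prop:main}
Let $\Wm$ consist of $n$ i.i.d.\ observations with parameter
$\thv\in\Kc\subset\R^d$ and Fisher information matrix $\Jm(\thv)$ per
observation, from a model satisfying (C1)--(C3) of
Section~\ref{sec:common}.\footnote{In brief: an observation is a symbol from a
finite alphabet together with side information having finite moments, $\Kc$ is a
convex body, the log-likelihood has three derivatives of polynomial growth, and
$\thv$ is a Lipschitz function of the mean of a statistic.} As $n\to\infty$,
\begin{equation}
  \sup I(\thv;\Wm) = \frac d2\log\frac{n}{2\pi e}
  + \log\int_{\Kc}\sqrt{\det\Jm(\thv)}\dd\thv + o(1), \label{eq:main}
\end{equation}
where the supremum is over all distributions on $\Kc$. It is attained up to
$o(1)$ by Jeffreys' prior, the density $w^*\propto\sqrt{\det\Jm}$ on $\Kc$.
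Every sequence of distributions attaining it up to $o(1)$ converges weakly to
$w^*$.
\end{proposition}

The proof consists of two bounds, each of which uses an explicit Gaussian in
place of the posterior distribution.

First, for the lower bound, the receiver estimates the input from a sample mean
and improves the estimate by one Newton step. The Gaussian is centered at the
result. Gaussian bounds on the posterior entropy are a standard route to such
lower bounds~\cite{CB94,BN98}, and we use the variational form of Barber and
Agakov~\cite{BA03}. The Newton step is Le Cam's one-step estimator, and our Taylor
expansion is a moment version of his local asymptotic
normality~\cite[Sec.~5.7 and Ch.~7]{vdV98}. In the non-coherent case, our
initial estimate is essentially the one used in~\cite[Sec.~V]{YC24} for a
non-asymptotic bound.

Next, for the upper bound, we apply Jensen's inequality to a mixture of
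likelihoods, with a Gaussian test density. This is the usual evidence lower
bound, which Kakade and Ng~\cite{KN04} used for generalized linear models with a
Gaussian centered at a given parameter. We shift the center away from the true
input by an amount linear in the score. The expected log-likelihood ratio then
becomes, up to a vanishing term, the difference of two equal traces, and the
bound is sharp. The mixing density needs care at the boundary of $\Kc$, a known
issue~\cite{XB97,TB24} that we handle with the classical Pasch--Hausdorff
envelope~\cite[Ch.~9]{RW98}. The last assertion of Proposition~\ref{prop:main}
follows from the same upper bound. For exactly optimal priors, it is due to
Scholl~\cite{Scholl98}.

Section~\ref{sec:model} describes the two channels and a model that contains
both. Section~\ref{sec:bounds} proves Proposition~\ref{prop:main}.
Sections~\ref{sec:coh} and~\ref{sec:nc} deduce the two capacity theorems, and
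Section~\ref{sec:disc} compares the proof with the earlier one. The appendix
contains the routine verifications. No result of~\cite{YC24} or~\cite{CB94} is
assumed.

\subsubsection*{Notations}
We mostly keep the notation of~\cite{YC24}. The logarithm $\log$ is binary and
$\ln$ is natural. The norm $\|\cdot\|$ is Euclidean for vectors and the operator
norm for matrices, and $\Ball_d$ is the closed unit ball of $\R^d$. The standard
Gaussian density and tail function are $\phi$ and $Q$. For $\bm{A}\succeq0$,
$\Chol(\bm{A})$ is the upper triangular matrix with
$\Chol(\bm{A})^\T\Chol(\bm{A})=\bm{A}$ given by the Cholesky recursion, where a
zero pivot produces a zero row. Expectation given the input $\thv$ is written
$\E_{\thv}$.

\section{Problem formulation}\label{sec:model}

\subsection{Channel model}

In a block of $T$ symbol periods, the input
$\Xm=[\xv_1\ \cdots\ \xv_T]\in\R^{\nt\times T}$ produces the output
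\begin{equation}
  \Ym=\sign(\Hm\Xm+\Zm)\in\{-1,1\}^{\nr\times T}.
\end{equation}
The entries of $\Hm\in\R^{\nr\times\nt}$ and $\Zm\in\R^{\nr\times T}$ are
i.i.d.\ $\Nc(0,1)$, independent of the input, and drawn afresh in each block.
The peak power constraint is $\|\xv_j\|^2\le\snr$ for every $j$. Throughout,
$\nt$, $T$, and $\snr>0$ are fixed, and $\gamma:=\snr/(1+\snr)\in(0,1)$.

\subsection{Coherent communication}

When the receiver knows $\Hm$, the capacity is
$C=\frac1T\sup I(\Xm;\Ym\mid\Hm)$. Given $\Hm$, the channel acts independently
on the columns of $\Xm$. The mutual information is therefore at most the sum of
its values for the individual columns, with equality for independent columns.
Hence we may take $T=1$:
\begin{equation}
  C=\sup I(\xv;\yv,\Hm), \label{eq:Ccoh}
\end{equation}
over all distributions on $\sqrt{\snr}\,\Ball_{\nt}$. Given $\xv$, the antennas
observe i.i.d.\ pairs $(y,\hv)$ with $\hv\sim\Nc(0,\Id)$ and
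\begin{equation}
  p_{\xv}(y\mid\hv)=Q(-y\hv^\T\xv),\quad y\in\{-1,1\}. \label{eq:probit}
\end{equation}

\subsection{Non-coherent communication}

When neither side knows $\Hm$, the capacity is $C=\frac1T\sup I(\Xm;\Ym)$. In
this case we assume $\nt\ge T\ge2$. For $\qv=(q_{jk})_{j<k}\in\R^{\binom T2}$,
let $\Sig(\qv)$ be the symmetric matrix with unit diagonal and off-diagonal
entries $q_{jk}$, and define
\begin{equation}
  \Qc_\gamma:=\{\qv:\ \Sig(\qv)\succeq(1-\gamma)\Id\},\qquad
  f(\yv;\qv):=\mathbb{P}\{\sign(\Nc(0,\Sig(\qv)))=\yv\}.
\end{equation}
The next reduction is the one made in~\cite{YC24}. It has an unquantized
counterpart in~\cite{MH99}.

\begin{lemma}\label{lem:reduction}
For each admissible $\Xm$, the rows of $\Ym$ are i.i.d.\ with distribution
$f(\cdot\,;\qv)$, where $\qv=\qv(\Xm)\in\Qc_\gamma$ lists the correlation
coefficients of $\Id+\Xm^\T\Xm$. Each $\qv\in\Qc_\gamma$ arises from the input
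\begin{equation}
  \Xm=\sqrt{\snr}\,\Chol\bigl(\Sig(\gamma^{-1}\qv)\bigr), \label{eq:chol}
\end{equation}
padded with $\nt-T$ zero rows, whose columns have norm $\sqrt{\snr}$.
Consequently, $C=\frac1T\sup I(\qv;\Ym)$ over all distributions on $\Qc_\gamma$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

\subsection{A common model}\label{sec:common}

Let the input be $\thv\in\Kc\subset\R^d$ and the output be
$\Wm=(y_i,\sv_i)_{i=1}^n$, with pairs that are i.i.d.\ given $\thv$. The side
information $\sv$ has a fixed distribution, independent of $\thv$, all of whose
moments are finite. The symbol $y$ belongs to a finite alphabet and has
conditional probability mass function~(pmf) $p_{\thv}(y\mid\sv)$. We assume the
following, for some constants $c$ and $k$.
\begin{enumerate}
\item[(C1)] The set $\Kc$ is compact and convex, with nonempty interior.
\item[(C2)] The pmf $p_{\uv}(y\mid\sv)$ is defined and positive for all
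$\uv\in\R^d$. The partial derivatives of $\ln p_{\uv}(y\mid\sv)$ in $\uv$ of
orders $1$, $2$, and $3$ are continuous in $\uv$ and bounded in absolute value
by $c(1+\|\uv\|)^k(1+\|\sv\|)^k$.
\item[(C3)] There are a statistic $\tv(y,\sv)\in\R^d$ with
$\|\tv\|\le c(1+\|\sv\|)$ and a Lipschitz map $F:\R^d\to\Kc$ such that
$F(\E_{\thv}\tv)=\thv$ for all $\thv\in\Kc$.
\end{enumerate}
The Fisher information matrix
$\Jm(\thv):=\E_{\thv}[\nabla\ln p_{\thv}\,\nabla^\T\ln p_{\thv}]$ then has the
usual properties.

\begin{lemma}\label{lem:fisher}
On $\Kc$, we have $\E_{\thv}\nabla\ln p_{\thv}=0$ and
$-\E_{\thv}\nabla^2\ln p_{\thv}=\Jm(\thv)\succ0$. The functions $\Jm$,
$\Jm^{-1}$, and $\ln\det\Jm$ are bounded and Lipschitz on $\Kc$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fisher}.
\end{proof}

\section{Matching bounds on the mutual information}\label{sec:bounds}

In this section we assume (C1)--(C3) and measure information in nats. Fix a
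positive continuous probability density $w$ on $\Kc$, and put
\begin{equation}
  R_w(\thv):=\frac12\ln\det\frac{n\Jm(\thv)}{2\pi e}-\ln w(\thv). \label{eq:R}
\end{equation}
We show that, up to $o(1)$, $\E R_w(\thv)$ is a lower bound on $I(\thv;\Wm)$
when $\thv\sim w$, and an upper bound for every input distribution. Jeffreys'
prior makes $R_w$ constant, so for this choice the bounds meet.

\subsection{Local expansion}

For a random quantity $A$ depending on $n$ and $\thv$, write $A=O_*(a_n)$ if
\begin{equation}
  \sup_{n\ge1}\,\sup_{\thv\in\Kc}\,\E_{\thv}\|A/a_n\|^m<\infty
  \quad\text{for every } m\ge1 .
\end{equation}
These terms behave like ordinary $O$ terms. They can be added by Minkowski's
inequality, and $O_*(a_n)\,O_*(b_n)=O_*(a_nb_n)$ by Cauchy--Schwarz, whatever
the dependence between the factors. Also, $\E_{\thv}O_*(a_n)=O(a_n)$ uniformly
on $\Kc$. If $|b_{\thv}(y,\sv)|$ is bounded by one polynomial in $\|\sv\|$ for
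all $\thv\in\Kc$, then
\begin{equation}
  \frac1n\sum_{i=1}^n b_{\thv}(y_i,\sv_i)=\E_{\thv}b_{\thv}+\rem. \label{eq:lln}
\end{equation}
Indeed, expand the $2m$-th power of the centered sum. A term has zero mean
unless each of its indices occurs at least twice, and only $O(n^m)$ terms have
this property.

Fix $\thv\in\Kc$ and write $\Jm=\Jm(\thv)$. The log-likelihood and the
normalized score are
\begin{equation}
  L(\uv):=\sum_{i=1}^n\ln p_{\uv}(y_i\mid\sv_i),\qquad
  \vv:=\frac{1}{\sqrt n}\nabla L(\thv).
\end{equation}
By Lemma~\ref{lem:fisher}, $\vv$ has mean zero and covariance $\Jm$. Together
with \eqref{eq:lln}, this gives
\begin{equation}
  \vv=O_*(1),\qquad \E_{\thv}\bigl[\vv^\T\Jm^{-1}\vv\bigr]=d. \label{eq:trace}
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $\uv=\thv+\dev/\sqrt n$, where $\dev=O_*(1)$ may depend on $\Wm$ in any way.
Then
\begin{align}
  n^{-1/2}\,\nabla L(\uv)&=\vv-\Jm\dev+\rem, \label{eq:grad}\\
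  L(\uv)-L(\thv)&=\vv^\T\dev-\tfrac12\dev^\T\Jm\dev+\rem. \label{eq:quad}
\end{align}
\end{lemma}
\begin{proof}
For $\tau\in[0,1]$, let
$\Em(\tau):=\Jm+n^{-1}\nabla^2L(\thv+\tau\dev/\sqrt n)$.
Lemma~\ref{lem:fisher} and \eqref{eq:lln} give $\Em(0)=\rem$. By the bound on
the third derivatives in (C2), there is a constant $c'$ with
\begin{equation}
  \sup_{\tau}\|\Em(\tau)\|\le\|\Em(0)\|
  +c'\,\frac{\|\dev\|}{\sqrt n}\,(1+\|\dev\|)^k\,
  \frac1n\sum_{i=1}^n(1+\|\sv_i\|)^k=\rem.
\end{equation}
By Taylor's formula, the remainders in \eqref{eq:grad} and \eqref{eq:quad} are
$\int_0^1\Em(\tau)\dev\dd\tau$ and
$\int_0^1(1-\tau)\dev^\T\Em(\tau)\dev\dd\tau$. Both are $\rem$.
\end{proof}

\subsection{Lower bound}

\subsubsection{Receiver}
From $\Wm$ alone, the receiver computes
\begin{equation}
  \tilde\thv:=F\Bigl(\frac1n\sum_{i=1}^n\tv(y_i,\sv_i)\Bigr),\qquad
  \tilde\Jm:=\Jm(\tilde\thv),\qquad
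  \hat\thv:=\tilde\thv+(n\tilde\Jm)^{-1}\nabla L(\tilde\thv).
\end{equation}
By (C3) and \eqref{eq:lln}, $\dev:=\sqrt n(\tilde\thv-\thv)=O_*(1)$. Since
$\tilde\thv\in\Kc$, Lemma~\ref{lem:fisher} shows that $\tilde\Jm$,
$\tilde\Jm^{-1}$, and $\ln\det\tilde\Jm$ differ from $\Jm$, $\Jm^{-1}$, and
$\ln\det\Jm$ by $\rem$. By \eqref{eq:grad}, the error of the first estimate
cancels:
\begin{equation}
  \sqrt n(\hat\thv-\thv)=\dev+\Jm^{-1}(\vv-\Jm\dev)+\rem
  =\Jm^{-1}\vv+\rem. \label{eq:onestep}
\end{equation}

\subsubsection{Achievable rate}
Let $\psi(\cdot\mid\Wm)$ be the density of $\Nc(\hat\thv,(n\tilde\Jm)^{-1})$.
From \eqref{eq:onestep},
\begin{align}
  \ln\psi(\thv\mid\Wm)
  &=\frac12\ln\det\frac{n\tilde\Jm}{2\pi}
   -\frac n2(\hat\thv-\thv)^\T\tilde\Jm(\hat\thv-\thv)\\
  &=\frac12\ln\det\frac{n\Jm}{2\pi}-\frac12\vv^\T\Jm^{-1}\vv+\rem.
\end{align}
Hence, by \eqref{eq:trace},
$\E_{\thv}\ln[\psi(\thv\mid\Wm)/w(\thv)]=R_w(\thv)+O(n^{-1/2})$ uniformly on
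$\Kc$. Now let $\thv\sim w$, with posterior density $p(\thv\mid\Wm)$. The
relative entropy of the posterior with respect to $\psi(\cdot\mid\Wm)$ is
nonnegative, so
\begin{equation}
  I(\thv;\Wm)=\E\ln\frac{p(\thv\mid\Wm)}{w(\thv)}
  \ge\E\ln\frac{\psi(\thv\mid\Wm)}{w(\thv)}.
\end{equation}
This proves the first bound.

\begin{proposition}[Lower bound]\label{prop:LB}
If $\thv\sim w$, then $I(\thv;\Wm)\ge\E R_w(\thv)-O(n^{-1/2})$.
\end{proposition}

\subsection{Upper bound}

\subsubsection{Auxiliary output distribution}
Spread $w$ slightly beyond $\Kc$ by setting
\begin{equation}
  w_n(\uv):=\max_{\thv'\in\Kc}\,w(\thv')\,e^{-n^{1/4}\|\uv-\thv'\|},\qquad
  \kappa_n:=\int_{\R^d}w_n(\uv)\dd\uv. \label{eq:envelope}
\end{equation}
Since $w$ is continuous and $\Kc$ is compact, $w_1$ is integrable, and $w_n$
decreases pointwise to $w$ on $\Kc$ and to $0$ outside. Thus $\kappa_n\to1$ by
dominated convergence. With respect to the $n$-fold product of the counting
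measure and the distribution of $\sv$, the output has density $e^{L(\uv)}$ under
the parameter $\uv$. So
\begin{equation}
  M(\Wm):=\frac1{\kappa_n}\int_{\R^d}w_n(\uv)\,e^{L(\uv)}\dd\uv
\end{equation}
is also a probability density. For every input distribution,
\begin{equation}
  I(\thv;\Wm)\le\E\bigl[L(\thv)-\ln M(\Wm)\bigr], \label{eq:dual}
\end{equation}
because the two sides differ by the relative entropy of the true output
distribution with respect to $M$.

\subsubsection{Gaussian perturbation}
Fix $\thv\in\Kc$. Draw $\gv\sim\Nc(0,\Jm)$ independently of $\Wm$, and let
\begin{equation}
  \dev:=\Jm^{-1}(\vv+\gv)=O_*(1),\qquad \uv:=\thv+\dev/\sqrt n.
\end{equation}
Given $\Wm$, the vector $\uv$ has a Gaussian density $\varphi$ with covariance
$(n\Jm)^{-1}$, and $\kappa_nM(\Wm)$ is the conditional mean of
$w_n(\uv)e^{L(\uv)}/\varphi(\uv)$. Jensen's inequality gives
\begin{equation}
  \E_{\thv}\bigl[L(\thv)-\ln M(\Wm)\bigr]\le
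  \E_{\thv}\bigl[L(\thv)-L(\uv)\bigr]+\E_{\thv}\ln\varphi(\uv)
  -\E_{\thv}\ln w_n(\uv)+\ln\kappa_n. \label{eq:jensen}
\end{equation}
We evaluate the three expectations on the right, uniformly on $\Kc$. By
\eqref{eq:quad},
\begin{equation}
  L(\thv)-L(\uv)=\tfrac12\gv^\T\Jm^{-1}\gv-\tfrac12\vv^\T\Jm^{-1}\vv+\rem.
  \label{eq:cancel}
\end{equation}
Since $\gv$ and $\vv$ are centered with the same covariance, the first
expectation is $O(n^{-1/2})$. The second is minus a Gaussian entropy, namely
$\frac12\ln\det\frac{n\Jm}{2\pi e}$. For the third, take $\thv'=\thv$ in
\eqref{eq:envelope} to get
\begin{equation}
  -\E_{\thv}\ln w_n(\uv)\le-\ln w(\thv)+n^{-1/4}\,\E_{\thv}\|\dev\|.
\end{equation}
The right side of \eqref{eq:jensen} is therefore at most
$R_w(\thv)+\ln\kappa_n+O(n^{-1/4})$. Averaging over $\thv$ and using
\eqref{eq:dual}, we obtain the second bound.

\begin{proposition}[Upper bound]\label{prop:UB}
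For every input distribution on $\Kc$, we have
$I(\thv;\Wm)\le\E R_w(\thv)+o(1)$, where the $o(1)$ term does not depend on the
input distribution.
\end{proposition}

\begin{remark}
Without the shift by the score, that is, with $\dev=\Jm^{-1}\gv$, the first
expectation would tend to $d/2$ and the bound would lose $d/2$ nats. The shift
depends on the true input. This is allowed because it enters only the evaluation
of $M$, and $M$ itself does not depend on the input.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:main}}

For $w=w^*$, the function $R_w$ equals the constant
\begin{equation}
  R^*:=\frac d2\ln\frac n{2\pi e}+\ln\int_{\Kc}\sqrt{\det\Jm(\thv)}\dd\thv.
\end{equation}
By Proposition~\ref{prop:UB}, no input exceeds $R^*+o(1)$. By
Proposition~\ref{prop:LB}, the input $w^*$ achieves $R^*-o(1)$. This proves
\eqref{eq:main} and the asymptotic optimality of $w^*$.

Suppose now that inputs $\thv_n$ achieve $R^*-o(1)$. For a continuous function
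$b$ on $\Kc$ and $\epsilon>0$, Proposition~\ref{prop:UB} with
$w\propto w^*e^{\epsilon b}$ yields
\begin{equation}
  \limsup_{n\to\infty}\E\,b(\thv_n)\le
  \frac1\epsilon\ln\int_{\Kc}w^*e^{\epsilon b}\dd\thv .
\end{equation}
The right side tends to $\int_{\Kc}w^*b\dd\thv$ as $\epsilon\to0$. The same
argument applies to $-b$, so $\E\,b(\thv_n)\to\int_{\Kc}w^*b\dd\thv$. \qed

\section{Coherent communication}\label{sec:coh}

With $S\sim\Nc(0,1)$, define
\begin{equation}
  \xi(a):=\frac{\phi^2(a)}{Q(a)(1-Q(a))},\qquad
  \zeta_j(r):=\E\bigl[S^j\xi(rS)\bigr],\quad j\in\{0,2\}.
\end{equation}

\begin{theorem}[{\cite[Theorem~1]{YC24}}]\label{thm:coh}
Fix $\nt\ge1$ and $\snr>0$. As $\nr\to\infty$, the coherent channel has capacity
\begin{equation}
  C=\frac{\nt}2\log\frac{\nr}{2\pi e}+\log\Vol(\Ball_{\nt})
  +\log\alpha_{\snr,\nt}+o(1),
\end{equation}
where
\begin{equation}
  \alpha_{\snr,\nt}:=\int_0^{\sqrt{\snr}}
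  \zeta_0(r)^{\frac{\nt-1}2}\zeta_2(r)^{\frac12}\,\nt r^{\nt-1}\dd r.
\end{equation}
It is achieved up to $o(1)$ by the isotropic input whose magnitude has
density\footnote{The range of $r$ is printed as $[0,1]$ in~\cite{YC24}. The
proof there, like ours, gives $[0,\sqrt{\snr}]$.}
\begin{equation}
  p_{\|\xv\|}(r)\propto\zeta_0(r)^{\frac{\nt-1}2}\zeta_2(r)^{\frac12}r^{\nt-1},
  \quad r\in[0,\sqrt{\snr}], \label{eq:radial}
\end{equation}
and by no other fixed distribution of $\xv$.
\end{theorem}
\begin{proof}
Take $n=\nr$, $d=\nt$, $\thv=\xv$, $\sv=\hv$, and
$\Kc=\sqrt{\snr}\,\Ball_{\nt}$. Conditions (C1)--(C3) hold with
$\tv=\sqrt{\pi/2}\,y\hv$; see Appendix~\ref{app:cond}. By \eqref{eq:probit}, the
score of one observation is $y\phi(\hv^\T\xv)\hv/Q(-y\hv^\T\xv)$. Summing over
$y=\pm1$, we get
\begin{equation}
  \Jm(\xv)=\E\bigl[\xi(\hv^\T\xv)\,\hv\hv^\T\bigr].
\end{equation}
As in~\cite{YC24}, choose an orthonormal basis in which $\xv=(r,0,\ldots,0)$
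with $r=\|\xv\|$. The coordinates of $\hv$ are still i.i.d.\ $\Nc(0,1)$, so
$\Jm(\xv)$ is diagonal in this basis, with entries
$\zeta_2(r),\zeta_0(r),\ldots,\zeta_0(r)$. Thus
$\det\Jm(\xv)=\zeta_0(r)^{\nt-1}\zeta_2(r)$, and $w^*$ is isotropic. The sphere
of radius $r$ has area $\nt\Vol(\Ball_{\nt})r^{\nt-1}$. It follows that
$\int_{\Kc}\sqrt{\det\Jm(\xv)}\dd\xv=\Vol(\Ball_{\nt})\,\alpha_{\snr,\nt}$ and
that $\|\xv\|$ has density \eqref{eq:radial} under $w^*$. Now apply
Proposition~\ref{prop:main} to \eqref{eq:Ccoh}.
\end{proof}

\section{Non-coherent communication}\label{sec:nc}

In this section, $\Jm(\qv)$ is the Fisher information matrix of the pmf
$f(\cdot\,;\qv)$.

\begin{theorem}[{\cite[Theorem~2]{YC24}}]\label{thm:nc}
Fix $\nt\ge T\ge2$ and $\snr>0$. As $\nr\to\infty$, the non-coherent channel has
capacity
\begin{equation}
  C=\frac{T-1}4\log\frac{\nr}{2\pi e}+\frac1T\log\alpha_{\snr,T}+o(1),\qquad
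  \alpha_{\snr,T}:=\int_{\Qc_\gamma}\sqrt{\det\Jm(\qv)}\dd\qv.
\end{equation}
It is achieved up to $o(1)$ by the upper triangular input \eqref{eq:chol}, with
columns of norm $\sqrt{\snr}$, when $\qv$ has density
$\sqrt{\det\Jm(\qv)}/\alpha_{\snr,T}$ on $\Qc_\gamma$. No other fixed
distribution of $\qv$ has this property.
\end{theorem}
\begin{proof}
Take $n=\nr$, $d=\binom T2$, $\thv=\qv$, and $\Kc=\Qc_\gamma$. The symbol is a
row $\yv\in\{-1,1\}^T$ of $\Ym$, and there is no side information ($\sv=0$).
Conditions (C1)--(C3) hold with $\tv=(y_jy_k)_{j<k}$; see
Appendix~\ref{app:cond}. The claim follows from Lemma~\ref{lem:reduction} and
Proposition~\ref{prop:main}, since $d/(2T)=(T-1)/4$.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Two inequalities vs.\ Laplace's method}

Laplace's method approximates the mixture of likelihoods for each typical
output. To obtain a capacity formula from it, one must show that distant
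parameters contribute little to the integral, bound the contribution of atypical
outputs to the expected logarithm, and make the estimates uniform in the input.
None of these steps appears in Section~\ref{sec:bounds}. Its two inequalities
hold for any test density, so we never have to show that the posterior is close
to a Gaussian, and we never split the parameter space or the output space. The
maximum likelihood estimator is not used. Apart from moment bounds on the
remainders, the only fact needed about the score is the exact identity in
\eqref{eq:trace}.

\subsection{Limitations and extensions}

The proof uses three derivatives, moments of all orders, and the statistic in
(C3). It therefore does not recover the theorem of~\cite{CB94} in its full
generality. For the 1-bit channels nothing is lost, since
Theorems~\ref{thm:coh} and~\ref{thm:nc} cover all the parameters for which they
are stated in~\cite{YC24}. As there, the $o(1)$ terms are for fixed $\nt$, $T$,
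and $\snr$. We have not treated the non-coherent case with $\nt<T$. There the
correlation vectors are subject to a rank constraint, and
Lemma~\ref{lem:reduction} would have to be replaced.

\appendix

\subsection{Verification of conditions (C1)--(C3)}\label{app:cond}

\subsubsection{The coherent case}
Condition (C1) is clear. For (C2), let $\lambda(a):=\phi(a)/Q(-a)$, the
derivative of $\ln Q(-a)$. This function is continuous, bounded for $a\ge0$, and
equivalent to $|a|$ as $a\to-\infty$ by l'H\^opital's rule. Since
$\lambda'=-\lambda\cdot(a+\lambda)$, the functions $\lambda$, $\lambda'$, and
$\lambda''$ all have polynomial growth. A partial derivative of
$\ln Q(-y\hv^\T\uv)$ of order $j\in\{1,2,3\}$ is
$\pm\lambda^{(j-1)}(y\hv^\T\uv)$ times a product of $j$ entries of $\hv$, which
gives (C2).

For (C3), we use the usual Bussgang computation. The unquantized output
$V:=\hv^\T\xv+z\sim\Nc(0,1+\|\xv\|^2)$ is jointly Gaussian with $\hv$, and
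$\E_{\xv}[\hv\mid V]=\xv V/(1+\|\xv\|^2)$. As $y=\sign(V)$,
\begin{equation}
  \E_{\xv}\Bigl[\sqrt{\tfrac\pi2}\,y\hv\Bigr]
  =\sqrt{\tfrac\pi2}\,\frac{\xv\,\E_{\xv}|V|}{1+\|\xv\|^2}
  =\frac{\xv}{\sqrt{1+\|\xv\|^2}}.
\end{equation}
This function of $\xv$ maps $\Kc$ onto $\sqrt\gamma\,\Ball_{\nt}$. Its inverse
$\av\mapsto\av/\sqrt{1-\|\av\|^2}$ is Lipschitz on that ball because $\gamma<1$.
Let $F$ be the Euclidean projection onto the ball, followed by this inverse.

\subsubsection{The non-coherent case}
The set $\Qc_\gamma$ is closed and convex, being defined by a linear matrix
inequality. It lies in $[-\gamma,\gamma]^d$ and contains a neighborhood of $0$.
This is (C1).

On the open set $\Omega:=\{\qv:\Sig(\qv)\succ0\}\supset\Qc_\gamma$, the orthant
probability $f(\yv;\qv)$ is positive. It is also smooth in $\qv$: locally in
$\qv$, each derivative of the Gaussian density is dominated by a polynomial
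times a fixed Gaussian density, so we may differentiate under the integral.
Choose a smooth function $\chi:\R^d\to[0,1]$ with compact support in $\Omega$
and equal to $1$ near $\Qc_\gamma$, and set
\begin{equation}
  p_{\qv}(\yv):=\chi(\qv)f(\yv;\qv)+(1-\chi(\qv))\,2^{-T},\quad\qv\in\R^d,
\end{equation}
where the first term is $0$ outside $\Omega$. This pmf agrees with $f$ near
$\Qc_\gamma$, so the channel and its Fisher information are unchanged. It is
positive, smooth, and constant outside a compact set. Each derivative of its
logarithm is therefore bounded, which gives (C2).

For (C3), write two standard Gaussians with correlation $q_{jk}$ as the
projections of a standard planar Gaussian onto unit vectors at angle
$\arccos q_{jk}$. By rotation invariance, their signs differ with probability
$\frac1\pi\arccos q_{jk}$. This is Sheppard's formula
$\E_{\qv}[y_jy_k]=\frac2\pi\arcsin q_{jk}$. Let $F$ apply
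$a\mapsto\sin(\pi a/2)$ to each coordinate and then project onto the closed
convex set $\Qc_\gamma$. Both operations are Lipschitz. \qed

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

The rows of $\Hm\Xm+\Zm$ are i.i.d.\ $\Nc(0,\Id+\Xm^\T\Xm)$. Let $\Dm$ be
diagonal with entries $(1+\|\xv_j\|^2)^{-1/2}$. Multiplying a row by $\Dm$
preserves its signs and changes its covariance to
\begin{equation}
  \Sig(\qv(\Xm))=\Dm(\Id+\Xm^\T\Xm)\Dm\succeq\Dm^2\succeq(1-\gamma)\Id.
\end{equation}
This proves the first claim, and shows that $I(\Xm;\Ym)=I(\qv(\Xm);\Ym)$.
Conversely, if $\qv\in\Qc_\gamma$, then
$\Sig(\gamma^{-1}\qv)=\gamma^{-1}(\Sig(\qv)-(1-\gamma)\Id)\succeq0$. The matrix
\eqref{eq:chol} is thus well defined, and it is a measurable function of $\qv$.
It satisfies $\Xm^\T\Xm=\snr\,\Sig(\gamma^{-1}\qv)$. So its columns have norm
$\sqrt{\snr}$, and $\Id+\Xm^\T\Xm=(1+\snr)\Sig(\qv)$, which means that
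$\qv(\Xm)=\qv$. \qed

\subsection{Proof of Lemma~\ref{lem:fisher}}\label{app:fisher}

Differentiating the finite sum $\sum_yp_{\uv}(y\mid\sv)=1$ once and twice, and
averaging over $\sv$, gives the two identities. Next, consider
\begin{equation}
  \Jm(\uv)=\E\sum_yp_{\uv}\,\nabla\ln p_{\uv}\,\nabla^\T\ln p_{\uv},\qquad
  \mv(\uv):=\E\sum_yp_{\uv}\,\tv,
\end{equation}
with expectations over $\sv$. We have $\nabla p_{\uv}=p_{\uv}\nabla\ln p_{\uv}$
and $p_{\uv}\le1$. By (C2) and (C3), the summands and their first derivatives
are bounded by a polynomial in $\|\sv\|$, locally uniformly in $\uv$. Hence
$\Jm$ and $\mv$ are continuously differentiable, and we may differentiate under
the expectation.

Let $\Lambda$ be the Lipschitz constant of $F$, let $\thv$ be an interior point
of $\Kc$, and let $\ev$ be a unit vector. For small $\epsilon>0$, (C3) gives
$\epsilon\le\Lambda\|\mv(\thv+\epsilon\ev)-\mv(\thv)\|$. Dividing by $\epsilon$,
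letting $\epsilon\to0$, and applying Cauchy--Schwarz, we obtain
\begin{equation}
  1\le\Lambda^2\bigl\|\E_{\thv}[\tv\,\ev^\T\nabla\ln p_{\thv}]\bigr\|^2
  \le\Lambda^2c^2\,\E\bigl[(1+\|\sv\|)^2\bigr]\;\ev^\T\Jm(\thv)\ev.
\end{equation}
This lower bound on $\ev^\T\Jm(\thv)\ev$ extends by continuity to $\Kc$, which
is the closure of its interior. So $\Jm\succ0$ on a neighborhood of $\Kc$, and
$\Jm$, $\Jm^{-1}$, and $\ln\det\Jm$ are continuously differentiable there. As
$\Kc$ is compact and convex, they are bounded and Lipschitz on $\Kc$. \qed

\end{document}
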